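# A Short Convergence Proof for Unified Group Fairness in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unified group fairness asks a federated model to perform well on every subgroup determined by a client and a sensitive attribute. Zhang et al. (2021) train such a model with the FMDA-M algorithm and state an $O(T^{-1/2})$ rate with $E=O(T^{1/4})$ local steps. However, this statement is false over its full range: on a fixed pair of quadratics the error has order $T^{-1/4}$. In this paper, we give a two-step proof of a corrected bound under the original hypotheses. The proof treats each communication round as one gradient step and applies the trapezoid rule to both variables. It yields the stated rate, with the stated stepsizes and number of local steps, whenever the noise and momentum terms of a round are $O(1/E)$. We also prove that the conditions on the noise cannot be weakened.

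## 1 Introduction

In federated learning (FL), a model with a small average loss may still serve some clients or demographic groups badly. Zhang et al. (2021) address this by minimizing the largest risk over all client–attribute subgroups. Their algorithm, Federated Mirror Descent Ascent with Momentum Acceleration (FMDA-M), alternates $E$ local gradient steps with one multiplicative update of the subgroup weights. Their main optimization theorem asserts an error of $O(T^{-1/2})$ after $T$ iterations, for $E=O(T^{1/4})$ and stepsizes $O(T^{-1/2})$.

The usual analysis of such methods follows a virtual average of the local models through every iteration and bounds each client's deviation from it. For the closely related DRFA algorithm, the rate reported by this route is only $O(T^{-3/8})$ (Deng et al. 2020). This raises a question: *When does FMDA-M attain the rate $T^{-1/2}$, and can this be shown by working with **whole rounds** only?*

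In this paper, we compare both sides of the duality gap with a single sum, taken along the staircase that the two variables trace as they move in turn. Two telescoping arguments then finish the proof. It needs no virtual average, consensus recursion, gradient-dissimilarity constant, random snapshot or external regret theorem.

Our contributions are the following. (i) We bound the duality gap under the original hypotheses, including client sampling, noisy losses and both momentum steps (Theorem 2). (ii) We deduce the rate $O(T^{-1/2})$ for $E=O(T^{1/4})$ under an explicit condition, which is automatic for bounded $E$ (Corollary 3). (iii) We show that **the unconditional statement at $E=\Theta(T^{1/4})$ is false**, for every fixed choice of momentum (Theorem 4). (iv) For completeness, we also prove the containment theorem on which the fairness framework rests (Theorem 1).

## 2 Related Work

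**Robust Federated Optimization.** Mohri et al. (2019) introduced the worst-mixture objective in FL, and Deng et al. (2020) added local steps. Liu et al. (2026) report the same exponent $3/8$ for a Wasserstein extension. Bounding a stochastic duality gap by two regrets is classical (Nemirovski et al. 2009). The version of Zhang et al. (2021) available to us omits its appendix, so our comparison of methods is with the analysis of Deng et al. We know of no later proof for FMDA-M.

**Alternating Updates.** The central idea we use, that alternation cancels the first-order stepsize error, is due to Bailey et al. (2020) for gradient steps and Wibisono et al. (2022) for mirror steps. Hait et al. (2025) extend it to convex losses, and Nan and Kroer (2026) sharpen it for bilinear games. Here we carry it over to local stochastic steps and momentum.

**Other Tools.** The change of variables that removes momentum follows Ghadimi et al. (2015) and Yang et al. (2016). The convexity inequality at a perturbed point is used by Karimireddy et al. (2020). Our first counterexample exploits constant-stepsize bias (see Dieuleveut et al. 2020) and an exponential drift argument in the manner of Hajek (1982). The second uses Le Cam's two-point method, which Soma et al. (2022) applied to group robustness.

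## 3 Problem Formulation

### 3.1 Preliminaries

The data of client $i$ are split by attribute into nonempty subgroups $D_{i,k}$, with empirical distributions $\hat P_{i,k}$. We index the $M$ subgroups by $j=(i,k)$, let $f_j$ be the empirical risk of subgroup $j$, and write $f=(f_j)_j$. The objective is

$$\min_{\theta\in\Theta}\ \max_{\lambda\in\Delta_{M-1}} F(\theta,\lambda),\qquad F(\theta,\lambda)=\langle\lambda,f(\theta)\rangle .$$

Unmarked norms are Euclidean. The following assumption names the constants in the original hypotheses.

**Assumption 1.** All local and global iterates lie in a compact convex set $\Theta\subseteq\{\|\theta\|\le D\}$. On $\Theta$:

- each $f_j$ is convex and $L$-smooth, with $|f_j|\le B$;
- stochastic gradients are unbiased and have second moment at most $G^2$;
- the estimate $v$ of $f(\theta)$ is unbiased, with $\mathbb E\|v-f(\theta)\|^2\le\sigma^2$.

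These expectations are conditional on the past. Enlarging $B$ if needed, we take $\sigma\le B$.

### 3.2 Error Metrics

For an output $(\bar\theta,\bar\lambda)$, define

$$\varepsilon_T=\mathbb E\Big[\max_j f_j(\bar\theta)-\min_{u\in\Theta}F(u,\bar\lambda)\Big],\qquad
\underline\varepsilon_T=\max_j\mathbb E f_j(\bar\theta)-\min_{u\in\Theta}\max_j f_j(u).$$

The main text of Zhang et al. leaves its error undefined. We therefore prove upper bounds for $\varepsilon_T$ and lower bounds for $\underline\varepsilon_T$. Both the gap used by Deng et al. and the expected excess worst-group risk lie between these two.

## 4 The Unified Fairness Framework

We first recall why this objective controls fairness at two levels. Let $\hat{\mathcal Q}^c$, $\hat{\mathcal Q}^a$ and $\hat{\mathcal Q}^u$ be the convex hulls of the empirical distributions of the clients, the attribute groups and the subgroups. Each set defines a risk, namely the largest expected loss over the set.

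**Theorem 1.** *We have $\hat{\mathcal Q}^c\cup\hat{\mathcal Q}^a\subseteq\hat{\mathcal Q}^u$, so the client and attribute risks are at most the unified risk $\max_j f_j$. Suppose also that no data point occurs in two subgroups. If some $D_{i,k}$ shares its attribute with a subgroup of another client, and $\hat P_{i,k}$ differs from every client distribution, then the inclusion is strict.*

The proof is in Appendix C. The original statement leaves the disjointness of the subgroups implicit, and we show there that strictness can fail without it.

## 5 Algorithm and Optimization

In this section, we write FMDA-M round by round, state its convergence bound, and discuss the limits of that bound.

### 5.1 One Round of FMDA-M

There are $R=T/E$ rounds. For stepsizes $\eta,\gamma>0$, put

$$a=\eta E,\qquad b=\gamma E .$$

The momentum coefficients are $\beta_\theta\in[0,1)$ and $\beta_\lambda\in(0,1]$. Initially $\tilde\theta_0=\theta_0$ and $\lambda_0$ is uniform.

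In round $r=0,\dots,R-1$, the server draws $m$ clients independently with probabilities $\lambda^c_{r,i}=\sum_k\lambda_{r,(i,k)}$. Each draw starts at $\theta_r$ and, using fresh samples, takes $E$ stochastic gradient steps of size $\eta$ on

$$h_i=\sum_k\frac{\lambda_{r,(i,k)}}{\lambda^c_{r,i}}\,f_{(i,k)} .$$

Let $g_r$ be the mean of these $mE$ stochastic gradients. Aggregation and momentum give

$$\tilde\theta_{r+1}=\theta_r-ag_r,\qquad \theta_{r+1}=\tilde\theta_{r+1}+\beta_\theta(\tilde\theta_{r+1}-\tilde\theta_r).\tag{1}$$

With $v_r$ the estimate of $f(\theta_{r+1})$, the weights become

$$\tilde\lambda_{r+1,j}=\frac{\lambda_{r,j}e^{bv_{r,j}}}{\sum_l\lambda_{r,l}e^{bv_{r,l}}},\qquad \lambda_{r+1}=(1-\beta_\lambda)\lambda_r+\beta_\lambda\tilde\lambda_{r+1}.\tag{2}$$

The output is $\bar\theta=\frac1R\sum_{r=1}^R\theta_r$ and $\bar\lambda=\frac1R\sum_{r=0}^{R-1}\lambda_r$. Averaging all local iterates instead gives the same results (Appendix D).

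Let $\mathbb E_r$ denote expectation given the history before round $r$. Put $\bar g_r=\mathbb E_r g_r$, and let $V$ bound $\mathbb E_r\|g_r-\bar g_r\|^2$. By independence of the draws, we may always take $V\le G^2/m$.

### 5.2 Convergence Analysis

**Theorem 2.** *Under Assumption 1, FMDA-M satisfies*

$$\varepsilon_T\le C\Big(\frac1{\eta T}+\frac{\log(2M)}{\gamma T}+\frac ET+a^2+b^2+a\,(V+\beta_\theta^2)+b\,(\sigma^2+1-\beta_\lambda)\Big),$$

*where $C$ depends only on $L,G,B,D$ and upper bounds for $1/(1-\beta_\theta)$ and $1/\beta_\lambda$.*

The proof is in Appendix A. Local drift and infrequent weight updates cost only $a^2+b^2$, which is $O(T^{-1/2})$ for the original parameters. Substitution gives the following rates.

**Corollary 3.** *Fix $M$, and put $\kappa=V+\sigma^2+\beta_\theta^2+1-\beta_\lambda$.*

*(a) If $\eta,\gamma=\Theta(T^{-1/2})$ and $E=O(T^{1/4})$, then $\varepsilon_T=O\big((1+E\kappa)T^{-1/2}\big)$. In particular,*

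$$\varepsilon_T=O(T^{-1/2})\qquad\text{whenever }\kappa=O(1/E).$$

*(b) For any $E$, any $m$ and any fixed momentum, the choice $\eta=\gamma=(ET)^{-1/2}$ gives $\varepsilon_T=O(R^{-1/2})$.*

Thus the original rate holds with no additional condition if $E$ is bounded. By (b), it also holds for suitable stepsizes if time is counted in rounds.

### 5.3 Discussion: Why a Condition Is Needed

**Theorem 4.** *Fix $\beta_\theta$ and $\beta_\lambda$, and start at $\theta_0=0$. For all sufficiently small $a$, the following instances satisfy Assumption 1 with $L=G=B=D=4$.*

*(a) Fix the ratio $\gamma/\eta$. Take two clients with one subgroup each, exact gradients, exact losses, and*

$$f_1(\theta)=1+\theta+\theta^2,\qquad f_2(\theta)=1-\theta+\tfrac12\theta^2 .$$

*Then, with $c,C>0$ depending only on the fixed quantities,*

$$\underline\varepsilon_T\ge \frac{ca}{m}-C\Big(a^2+\frac1{\eta T}\Big).$$

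*(b) For every $\gamma$, $R$ and $\sigma\in(0,1]$, some instance with one client and two subgroups has $\underline\varepsilon_T\ge\sigma/(16\sqrt R)$.*

The proof is in Appendix B. Take $\eta=\gamma=T^{-1/2}$ and $E=T^{1/4}$. For fixed $m$, part (a) gives error $\Omega(T^{-1/4})$ on a single instance. This refutes the unconditional claim and matches Corollary 3(a).

More precisely, a guarantee of $O(T^{-1/2})$ requires $m=\Omega(E)$ by (a) and $\sigma^2=O(1/E)$ by (b). These are the noise levels that suffice in Corollary 3(a). Part (b) also shows that Corollary 3(b) is sharp for constant $\sigma$.

## 6 Conclusion

We analyzed FMDA-M with two telescoping sums over communication rounds. The stated rate $O(T^{-1/2})$ holds with $T^{1/4}$ local steps when $\kappa=O(1/E)$, and it fails under the original hypotheses alone. The two noise requirements are necessary. We have not determined whether the two momentum requirements remain necessary once the noise is small.

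## Appendix A: Proof of Theorem 2

Write $\beta=\beta_\theta$. Sums run over $r=0,\dots,R-1$, and $O(\cdot)$ hides the constants allowed in the theorem. We compare both sides of the gap with

$$S=\sum_r\tfrac12\big[F(\theta_r,\lambda_r)+F(\theta_{r+1},\lambda_r)\big].$$

Shifting the index in the first summand gives

$$\sum_r\tfrac12\langle\lambda_r+\lambda_{r+1},f(\theta_{r+1})\rangle=S+\tfrac12\big[F(\theta_R,\lambda_R)-F(\theta_0,\lambda_0)\big]\le S+B.\tag{3}$$

**Step 1: the model.** Let $i$ and $w$ be the client and the iterate at a uniformly chosen local step of round $r$. Then

$$\mathbb E_r h_i=F(\cdot,\lambda_r),\qquad \mathbb E_r\nabla h_i(w)=\bar g_r,\qquad \mathbb E_r\|w-\theta_r\|^2\le a^2G^2 .$$

Smoothness and convexity at $w$ give $h_i(\theta_r)-h_i(u)\le\langle\nabla h_i(w),\theta_r-u\rangle+\frac L2\|w-\theta_r\|^2$. Hence, simultaneously for all $u\in\Theta$,

$$F(\theta_r,\lambda_r)-F(u,\lambda_r)\le\langle\bar g_r,\theta_r-u\rangle+\tfrac L2a^2G^2 .$$

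Also $\|\bar g_r-\nabla_\theta F(\theta_r,\lambda_r)\|\le LaG$. With $d_r=\theta_{r+1}-\theta_r$, smoothness therefore gives

$$F(\theta_{r+1},\lambda_r)-F(\theta_r,\lambda_r)\le\langle\bar g_r,d_r\rangle+LaG\|d_r\|+\tfrac L2\|d_r\|^2 .$$

Add half of this inequality to the preceding one and sum:

$$S-RF(u,\bar\lambda)\le\sum_r\Big\langle\bar g_r,\frac{\theta_r+\theta_{r+1}}2-u\Big\rangle+L\sum_r\big(a^2G^2+\|d_r\|^2\big).\tag{4}$$

To remove the momentum, put $p_r=\theta_r-\tilde\theta_r$, $z_r=\theta_r+\frac\beta{1-\beta}p_r$ and $a'=\frac a{1-\beta}$. Then $p_0=0$, and (1) gives

$$p_{r+1}=\beta(p_r-ag_r),\qquad d_r=p_{r+1}-ag_r,\qquad z_{r+1}=z_r-a'g_r.\tag{5}$$

Since $\mathbb E\|g_r\|^2\le G^2$, the root-mean-square norms of $p_r$, $d_r$ and $z_r-\theta_r$ are $O(\beta a)$, $O(a)$ and $O(\beta^2a)$. So we may drop the last sum in (4) and replace the midpoint by $c_r=(z_r+z_{r+1})/2$. The resulting error does not depend on $u$ and has expectation $O(Ra^2+Ra\beta^2)$.

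With $n_r=g_r-\bar g_r$, what remains is

$$\sum_r\langle\bar g_r,c_r-u\rangle=\frac{\|z_0-u\|^2-\|z_R-u\|^2}{2a'}-\sum_r\langle n_r,c_r\rangle+\Big\langle\sum_r n_r,u\Big\rangle .$$

The first term is at most $2D^2/a'$. Since $c_r=z_r-a'g_r/2$, we have $-\mathbb E_r\langle n_r,c_r\rangle\le a'V/2$. The $n_r$ are martingale differences, so the expected maximum of the last term over $u$ is at most $D\sqrt{RV}\le D(1/a+RaV)$. Altogether,

$$\mathbb E\Big[S-R\min_{u\in\Theta}F(u,\bar\lambda)\Big]\le O\Big(\frac1a+Ra^2+Ra(V+\beta^2)\Big).\tag{6}$$

**Step 2: the weights.** Let $\Lambda_r(y)=\log\sum_j\lambda_{r,j}e^{y_j}$. Then $\Lambda_r(0)=0$, $\nabla\Lambda_r(0)=\lambda_r$ and $\nabla\Lambda_r(bv_r)=\tilde\lambda_{r+1}$. Its second and third derivatives are the covariance and the third mixed central moment under the distribution $\nabla\Lambda_r(y)$. As multilinear forms on $\ell_\infty$, they therefore have norms at most $1$ and $2$.

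By (2) and concavity of the logarithm,

$$\log(\lambda_{r+1,j}/\lambda_{r,j})\ge\beta_\lambda\big(bv_{r,j}-\Lambda_r(bv_r)\big).$$

The left sides sum to at most $\log M$. Together with convexity of $f_j$, this yields

$$R\max_j f_j(\bar\theta)\le\frac{\log M}{\beta_\lambda b}+\sum_r\frac{\Lambda_r(bv_r)}b+\Big\|\sum_r\big(v_r-f(\theta_{r+1})\big)\Big\|.\tag{7}$$

The last term is the norm of a martingale and has expectation at most $\sigma\sqrt R\le1/b+Rb\sigma^2$.

Fix $r$, write $q=f(\theta_{r+1})$, and let $\mathbb E'$ average over the noise in $v_r$ alone. Then

$$\begin{aligned}
\tfrac1b\,\mathbb E'\Lambda_r(bv_r)&\le\tfrac1b\Lambda_r(bq)+\tfrac12b\sigma^2,\\
\tfrac1b\Lambda_r(bq)&\le\tfrac12\langle\lambda_r+\nabla\Lambda_r(bq),q\rangle+\tfrac16b^2B^3,\\
\langle\nabla\Lambda_r(bq),q\rangle&\le\mathbb E'\langle\tilde\lambda_{r+1},q\rangle+b^2B\sigma^2,\\
\mathbb E'\langle\tilde\lambda_{r+1},q\rangle&\le\mathbb E'\langle\lambda_{r+1},q\rangle+2(1-\beta_\lambda)bB^2 .
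\end{aligned}$$

The first and third lines are Taylor expansions at $bq$, whose linear terms have mean zero. The second is the trapezoid rule for $t\mapsto\langle\nabla\Lambda_r(tq),q\rangle$ on $[0,b]$. The fourth uses $\tilde\lambda_{r+1}-\lambda_{r+1}=(1-\beta_\lambda)\big(\nabla\Lambda_r(bv_r)-\nabla\Lambda_r(0)\big)$ and $\mathbb E'\|v_r\|_\infty\le2B$.

Substituting these four lines into (7) and applying (3), we obtain

$$\mathbb E\Big[R\max_j f_j(\bar\theta)-S\Big]\le O\Big(1+\frac{\log(2M)}b+Rb^2+Rb(\sigma^2+1-\beta_\lambda)\Big).\tag{8}$$

Add (6) and (8), divide by $R$, and use $aR=\eta T$ and $bR=\gamma T$. ∎

## Appendix B: Proof of Theorem 4

Again write $\beta=\beta_\theta$, and let $\Theta=[-5/4,5/4]$. In both constructions, every stochastic gradient at $w\in\Theta$ has modulus at most $4$, and has the sign of $w$ when $|w|>1$.

These two properties keep the iterates in $\Theta$. As long as all gradients have been taken in $\Theta$, (5) shows that $z_{r+1}$ and every iterate of round $r$ lie within $Ka$ of $z_r$, for some $K=K(\beta)$. If $|z_r|>1+Ka$, then $g_r$ has the sign of $z_r$, so $|z_{r+1}|\le|z_r|$. By induction, $|z_r|\le1+2Ka$, and all iterates have modulus at most $1+3Ka\le5/4$ for small $a$.

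**Part (a).** Put

$$\phi(\theta)=f_1(\theta)-f_2(\theta)=2\theta+\tfrac12\theta^2,\qquad s_r=\log\frac{\lambda_{r,1}}{\lambda_{r,2}},\qquad\rho=\frac{\beta_\lambda\gamma}{\eta}.$$

The numbers $y_j=\log(\tilde\lambda_{r,j}/\lambda_{r-1,j})$ satisfy $y_1y_2\le0$ and $y_1-y_2=b\phi(\theta_r)$. Since $\log(1-\beta_\lambda+\beta_\lambda e^y)=\beta_\lambda y+O(y^2)$, it follows that

$$s_r-s_{r-1}=\rho a\,\phi(\theta_r)+O(a^2\theta_r^2).\tag{9}$$

This also holds for $r=0$ if we set $s_{-1}=0$.

*The weights stay balanced.* By (5) and (9), the increments of $W_r=s_r/\rho+(1-\beta)z_r$ are $O(a)$ and have conditional mean

$$a\sum_{j=1}^2\lambda_{r,j}\,(\phi-f_j')(\theta_r)+O(a^2).$$

On $\Theta$ we have $\phi-f_1'=\theta^2/2-1\le-1/5$ and $\phi-f_2'=1+\theta+\theta^2/2\ge1/2$. Once $|W_r|$ exceeds a suitable constant, this mean therefore points toward zero and has modulus at least $a/10$. Taylor's formula gives

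$$\mathbb E_r\cosh W_{r+1}\le(1-c_0a)\cosh W_r+O(a)$$

for some $c_0>0$. Hence $\mathbb E\cosh W_r=O(1)$, and so $\mathbb E|s_r|=O(1)$, uniformly in $r$.

*Sampling makes the model fluctuate.* Assign $+1$ to each draw of client 1 and $-1$ to each draw of client 2, and let $\chi_r$ be the mean of these $m$ signs. Then

$$\mathbb E_r\chi_r=\mu_r:=\tanh(s_r/2),\qquad\mathbb E_r\chi_r^2\ge1/m,\qquad g_r=\chi_r+O(|\theta_r|+a).$$

With $\psi(s)=\rho^{-1}\log\cosh(s/2)$, equations (1) and (9) give

$$\begin{aligned}
\tfrac12(\tilde\theta_{r+1}^2-\theta_r^2)&=-a\chi_r\theta_r+\tfrac12a^2\chi_r^2+O(a\theta_r^2+a^3),\\
\psi(s_r)-\psi(s_{r-1})&=a\mu_r\theta_r+O(a\theta_r^2).
\end{aligned}$$

Add these equations, sum over $0\le r<R$, and take expectations. The terms linear in $\theta_r$ cancel. To bound the left side, set $\tilde\theta_{-1}=0$ and note that

$$\theta_r^2=\tilde\theta_r^2+\beta(\tilde\theta_r^2-\tilde\theta_{r-1}^2)+\beta(1+\beta)(\tilde\theta_r-\tilde\theta_{r-1})^2 .$$

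By telescoping, the left side is at most $\mathbb E[\tilde\theta_R^2/2+\psi(s_{R-1})]=O(1)$. Thus $Q=\frac1R\sum_{r=1}^R\mathbb E\theta_r^2$ satisfies, for some $c_1>0$,

$$Q\ge\frac{c_1a}m-O\Big(a^2+\frac1{aR}\Big).\tag{10}$$

*The fluctuation biases the average.* Summing (9) gives

$$\frac{\mathbb E s_R}{\rho aR}=2\,\mathbb E\bar\theta+\big(\tfrac12+O(a)\big)Q .$$

The minimax value is $1$, and $f_2(\theta)\ge1-\theta$. Therefore $\underline\varepsilon_T\ge-\mathbb E\bar\theta\ge Q/5-O(1/(aR))$, and (10) finishes part (a).

**Part (b).** Put $\tau=1/(2\sqrt R)$ and $\delta=\sigma\tau/2$. We define one instance for each $\omega\in\{-1,1\}$. A sample from subgroup $j\in\{-1,1\}$ is a sign $\xi$ with mean $j\omega\tau$, and its loss is

$$1+\tfrac\delta2(\theta-j)^2+\tfrac\sigma2\xi .$$

When $R$ is a square, these are empirical distributions of finite datasets. The estimate $v_r$ uses one fresh sample from each subgroup, so its variance is at most $\sigma^2$.

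We have $f_\omega(\theta)=1+\delta+\frac\delta2(\theta-\omega)^2$, and both risks equal $1+\delta$ at $\theta=\omega$. Hence $\underline\varepsilon_T\ge\frac\delta2\,\mathbb E(\bar\theta-\omega)^2$.

Gradients do not involve $\xi$. Once the algorithm's other randomness is fixed, $\bar\theta$ is thus a function of the $2R$ observed signs. Let $P_\pm$ be their probability mass functions under $\omega=\pm1$. Pointwise minimization over $\bar\theta$, followed by Cauchy–Schwarz, gives

$$\frac12\sum\big[P_+(\bar\theta-1)^2+P_-(\bar\theta+1)^2\big]\ge\sum\frac{2P_+P_-}{P_++P_-}\ge\Big(\sum\sqrt{P_+P_-}\Big)^2=(1-\tau^2)^{2R}\ge\frac12 .$$

After averaging over the other randomness, one of the two instances has $\underline\varepsilon_T\ge\delta/4=\sigma/(16\sqrt R)$. ∎

## Appendix C: Proof of Theorem 1

Each client or attribute distribution is the mixture of its subgroup distributions, weighted by size. The inclusion follows because $\hat{\mathcal Q}^u$ is convex, and the risk inequalities follow by taking suprema.

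For strictness, a mixture equal to $\hat P_{i,k}$ can use only distributions supported in $D_{i,k}$. By disjointness, a client distribution with such support would equal $\hat P_{i,k}$, which is excluded. The only attribute distribution that charges $D_{i,k}$ also charges another client's subgroup. Hence $\hat P_{i,k}\notin\hat{\mathcal Q}^c\cup\hat{\mathcal Q}^a$. ∎

To see the role of disjointness, take clients $\{x\},\{y\},\{z\},\{x,y,z\}$, where $x,y$ have one attribute and $z$ has another. The subgroup $\{x,y\}$ of the last client differs in distribution from the subgroup $\{x\}$ and from every client. Nevertheless, $\hat{\mathcal Q}^c=\hat{\mathcal Q}^u$.

## Appendix D: Averaging All Local Iterates

Let $\hat\theta$ be the mean of all points at which local gradients are taken, and let $e_r$ be their mean displacement from $\theta_r$ in round $r$. By smoothness, $e_r+\frac12\eta(E-1)g_r$ has conditional mean $O(a^2)$, and its root-mean-square norm is $O(a)$. By (5), $a\sum_r g_r=(1-\beta_\theta)(z_0-z_R)=O(1)$. Consequently,

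$$\mathbb E\|\hat\theta-\bar\theta\|=O\big(a^2+a/\sqrt R+1/R\big)=O(a^2+1/R).$$

Each $f_j$ is $G$-Lipschitz on $\Theta$, so Theorems 2 and 4(a) also hold for $\hat\theta$. The proof of Theorem 4(b) applies to any output rule.
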